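# Forbidden Eigenvalue Intervals Encode Every Finitely Presented Group

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectral fingerprints are used to decide whether a network has the structure expected of it. A very coarse test of this kind checks only that all eigenvalues lie in a prescribed finite union of intervals. It ignores multiplicities and eigenvectors.**

**We show that such tests can enforce the relations of an arbitrary finitely presented group. From a presentation we compute a finite union of rational intervals with the following property. Apart from finitely many exceptions, the finite connected graphs with all adjacency eigenvalues in this set correspond one-to-one to the conjugacy classes of finite-index subgroups. The same holds for the signless Laplacian, and for the Laplacian of bipartite graphs. Consequently, no algorithm decides whether infinitely many finite connected graphs have their adjacency spectrum in a given finite union of rational intervals. We also obtain spectral gaps that force expansion, and gaps that are realized by an infinite graph but by only finitely many finite connected graphs.**

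## I. Introduction

Graph-based anomaly detectors summarize a network by a few structural features. The *Nadege* framework of Lesfari and Giroire [1] uses return probabilities of a random walk on a bipartite graph, computed from a singular value decomposition. One of its aims is to expose attacks that are too small to affect traffic statistics.

Averaged features are poorly suited to this aim, because the effect of one misplaced edge vanishes as the network grows. The set of eigenvalues behaves differently. One misplaced edge can put an eigenvalue in an otherwise empty interval, whatever the size of the network. This raises a basic question: *how much structure can be certified by checking only that certain intervals contain no eigenvalue?*

In spectral graph theory, this is the problem of describing the graphs whose spectrum lies in a given set. For several particular sets the answer is an explicit classification [3]–[6]. We prove that the general problem contains the theory of finite-index subgroups of all finitely presented groups.

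The paper makes three contributions.

- We construct, for each finitely presented group, a union of intervals that singles out the covering graphs associated with its subgroups, up to finitely many exceptions (Theorem 1). For the adjacency matrix, the competitors are all finite connected simple graphs.
- We deduce that it is undecidable whether a union of intervals contains the spectra of infinitely many finite connected graphs. We also exhibit gaps that force expansion.
- For large connected bipartite graphs of maximum degree three, we show that the same structure is certified by one linear threshold on each vertex's return probabilities, for a lazy walk with uniform stationary distribution.

Our results concern the adjacency matrix and the two unnormalized Laplacians. We do not prove them for the degree-normalized walk of [1] on arbitrary graphs, or within the class of regular graphs.

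Section II discusses earlier work. Section III describes the construction and states the main theorem. Section IV gives its consequences, and Section V concludes. The proofs are collected in Appendix VI.

## II. Related work

**Graphs with restricted spectrum.** Smith [3] classified the graphs with spectrum in $[-2,2]$. Cameron, Goethals, Seidel and Shult [4] described those with least eigenvalue at least $-2$. Woo and Neumaier [5] determined the possible shapes of graphs with spectral radius at most $3/\sqrt2$.

Kollár and Sarnak [7] studied the sets avoided by the spectra of infinitely many cubic graphs. Guo and Royle [6] classified the cubic graphs avoiding $(-1,1)$, and [8] constructs further gap sets. For complete sets of conjugate algebraic integers in a finite union of intervals, finiteness is governed by logarithmic capacity, except at capacity one [9]. We know of no earlier universality or undecidability theorem for the corresponding question about graphs.

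**Undecidability.** Bowen, Chapman, Lubotzky and Vidick [10] proved that optimal averages of local tests on finite labeled graphs cannot be approximated by an algorithm. Their tests see local densities, whereas ours see only the support of the spectrum. The undecidability theorem of [11] concerns the ground-state gap of many-body Hamiltonians, a different object. We use neither result. Our source of undecidability is the theorem of Bridson and Wilton [12].

**Techniques.** Return probabilities were used as kernel features in [2] and then in [1]. Opening gaps by decorating a graph is due to Schenker and Aizenman [13]. Recovering a network from well-chosen edge lengths appears in Gutkin and Smilansky [14], where the entire spectrum is known. Proposition 3 is a discrete form of the classical interaction matrix for distant potential wells [15]. The new ingredient is rigidity: Propositions 2 and 4 show that no other large graph imitates the intended ones.

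## III. Framework description

### A. Preliminaries and Notation

Graphs are simple and connected. They may be infinite, in which case their degrees are bounded and matrices act on $\ell^2$. We write $A$ and $D$ for the adjacency and degree matrices, $L=D-A$ for the Laplacian, and $Q=D+A$ for the signless Laplacian.

In a graph of maximum degree three, a *junction* is a vertex of degree three. From a junction, follow an edge and continue through vertices of degree two. The resulting path is

- a *wire* if it ends at a junction, and in particular a *loop* if it ends where it started;
- a *leg* if it ends at a leaf;
- a *ray* if it never ends.

Lengths count edges. The three edges at a junction are its *ports*.

TABLE I: Main symbols.

| Symbol | Description |
|---|---|
| $\Gamma$ | Finitely presented group |
| $Y$, $g$ | Cubic base graph and bound on relation length |
| $N$ | Number of edges of $Y$ |
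| $M_H$ | Interaction matrix of the junctions of $H$ |
| $s_a$, $\varepsilon$ | Leg weight of type $a$, and wire weight |
| $H_\Lambda$ | Graph associated with a subgroup $\Lambda$ |
| $\Omega$ | Allowed spectral set |

### B. Base Graph

Given a graph $Y$ and an integer $g$, call a connected cover of $Y$ *admissible* if every lift of every cycle of length at most $g$ is closed.

**Proposition 1.** *There is an absolute constant $c\in(0,1)$ with the following property. From a finite presentation of $\Gamma$ one can compute a finite triangle-free cubic graph $Y$ and an integer $g\ge15$ such that:*

1. *the quotient of $\pi_1(Y)$ by the cycles of length at most $g$ is $\Gamma$;*
2. *every admissible cover satisfies $A+3I\succeq cI$ and $\|(A+I)^{-1}\|\le1/c$.*

By covering theory, admissible covers correspond to conjugacy classes of subgroups $\Lambda\le\Gamma$. We denote them by $Y_\Lambda$.

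### C. Junction Spectrum

The $Q$-spectrum of a path lies in $[0,4]$. A junction with three rays has one further eigenvalue, $9/2$. The first step shows that this eigenvalue identifies an isolated junction.

**Proposition 2.** *For every $\ell_0$ there are $\delta>0$ and $n_1$ such that the following holds. If a graph has more than $n_1$ vertices and*
$$\operatorname{Spec}Q\subseteq[0,4]\cup[\tfrac92-\delta,\tfrac92+\delta],$$
*then its degrees are at most three, and all its wires and legs have length at least $\ell_0$.*

Distant junctions interact weakly. For a graph $H$ of maximum degree three, define a matrix indexed by its junctions:
$$M_H=\sum_{\text{wires }vw}2^{-\ell}(e_ve_w^T+e_we_v^T)-\sum_{\text{legs at }v}2^{-2\ell-1}e_ve_v^T. \tag{1}$$
Here $\ell$ is the length of the wire or leg. Let $\mu$ be the largest of the weights $2^{-\ell}$ and $2^{-2\ell-1}$ that occur.

**Proposition 3.** *Suppose that $H$ has a junction and no rays, and that $\mu$ is below an absolute constant. Then the Hausdorff distance between*
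$$\operatorname{Spec}Q\cap(4,\infty)\quad\text{and}\quad\tfrac92+\tfrac34\operatorname{Spec}M_H$$
*is at most $C\mu^2\log(1/\mu)$, with $C$ absolute.*

### D. Dyadic Networks

**Definition 1.** *A dyadic network is a connected system of junctions with three ports each. Every port is occupied by one end of a wire or by a leg. Wire weights are integer powers of $2$, leg weights are integer powers of $4$, and the weights are bounded above. The matrix $M$ of the network is formed from these weights as in (1).*

If $H$ has no rays, then $2^{2k+1}M_H$ is the matrix of a dyadic network for every integer $k$.

Number the edges of $Y$ by $a=1,\dots,N$, and put
$$m_a=2^{a+2},\qquad s_a=4^{-m_a},\qquad\varepsilon=4^{-r},\qquad\eta=\varepsilon^{2g+1},$$
where $r$ is a large integer.

**Definition 2.** *The network of a cover of $Y$ has a junction, called a hub, at every vertex. It has a junction, called a tag of type $a$, on every edge lying above edge $a$. This tag has a leg of weight $s_a$ and is joined to the two ends of its edge by wires of weight $\varepsilon$.*

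Let $E_a$ be the eigenvalue nearest to $-s_a$ in the network of $Y$ itself. Define a narrow and a wide family of windows:
$$\mathcal W_1=\Big[c\varepsilon^2,\frac{8\varepsilon^2}{s_N}\Big]\cup\bigcup_{a}\Big[E_a-\frac\eta2,E_a+\frac\eta2\Big],$$
$$\mathcal W_2=\Big[\frac{c\varepsilon^2}2,\frac{9\varepsilon^2}{s_N}\Big]\cup\bigcup_{a}[E_a-\eta,E_a+\eta].$$

**Proposition 4.** *One can compute $r$ from $(Y,g)$ such that $\mathcal W_2\subseteq[-1,1]$ and:*

1. *the network of every admissible cover has spectrum in $\mathcal W_1$;*
2. *every dyadic network with at least three junctions and spectrum in $\mathcal W_2$ is the network of an admissible cover.*

Different orders in $\varepsilon$ enforce different properties. Order zero identifies the tags, order two their wires, and order four their neighboring types. Order $2j$ forces the cycles of length $j$ to close.

### E. Spectral Encoding

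Algorithm 1 realizes the weights as path lengths.

**Algorithm 1** Spectral Encoding

**Input:** a finite presentation of $\Gamma$ and a rational $\gamma>0$
**Output:** a set $\Omega$ and a rule defining the graphs $H_\Lambda$

1. Compute $Y$, $g$ and $r$ from Propositions 1 and 4.
2. Choose a finite union $\mathcal W$ of closed rational intervals with $\mathcal W_1\subset\operatorname{int}\mathcal W$ and $\mathcal W\subset\operatorname{int}\mathcal W_2$.
3. Choose a large odd integer $k$, as specified in the proof of Theorem 1.
4. Form $H_\Lambda$ from $Y_\Lambda$ as follows. Replace each edge above $a$ by two consecutive wires of length $2k+2r+1$, and attach a leg of length $k+m_a$ where they meet.
5. With $\rho$ from Lemma 1 below, return
$$\Omega=[0,2-\rho]\cup[2+\rho,4]\cup\big(\tfrac92+\tfrac34\,2^{-2k-1}\mathcal W\big).$$

**Lemma 1.** *For odd $k$, one can compute a rational $\rho\in(0,1)$ such that no $H_\Lambda$ has $Q$-spectrum in $(2-\rho,2+\rho)$.*

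**Theorem 1.** *Given a finite presentation of $\Gamma$ and a rational $\gamma>0$, one can compute a finite union $\Omega\subseteq[0,\frac92+\gamma]$ of closed rational intervals and an integer $n_0$ with the following properties.*

1. *Each $H_\Lambda$ is bipartite, has maximum degree three, and is a cover of the finite graph $H_\Gamma$ of degree $[\Gamma:\Lambda]$. Two such graphs are isomorphic exactly when the subgroups are conjugate.*
2. *Each $H_\Lambda$ has $\operatorname{Spec}Q\subseteq\Omega$. Every connected graph of bounded degree with more than $n_0$ vertices and $\operatorname{Spec}Q\subseteq\Omega$ is some $H_\Lambda$.*
3. *Statement 2 holds with $L$ in place of $Q$ among bipartite graphs.*
4. *The line graph of each $H_\Lambda$ has $\operatorname{Spec}A\subseteq\Omega-2$. Every finite connected graph with more than $n_0$ vertices and $\operatorname{Spec}A\subseteq\Omega-2$ is such a line graph, for a unique conjugacy class of finite-index subgroups.*

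## IV. Consequences

In this section, a *window set* is a finite union of closed intervals with rational endpoints. A graph *fits* a window set if its adjacency spectrum is contained in it.

**Undecidability.** The problem is undecidable even at small spectral radius.

**Corollary 1.** *Fix $\gamma>0$. No algorithm decides, given a window set in $[-2,\frac52+\gamma]$, whether infinitely many finite connected graphs fit it.*

**Forced geometry.** Families with spectral gaps are often obtained from periodic or planar graphs [7]. Such constructions cannot realize every feasible window set. An infinite graph also need not have large finite counterparts with the same gaps.

**Corollary 2.**

1. *There is a window set such that the finite connected graphs fitting it form an infinite family of bounded-degree expanders.*
2. *There is a window set fitted by an infinite connected graph with finitely many vertex orbits, but by only finitely many finite connected graphs.*

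**Local detection.** On a graph of maximum degree three, let $R=I-L/6$. This is the lazy walk of [1] after self-loops have been added to bring every weighted degree to three.

**Corollary 3.** *For each family $(H_\Lambda)$ of Theorem 1 there are integers $\tau,n_2$ and weights $w_0,\dots,w_\tau$ with the following property. A finite connected bipartite graph with degrees at most three and more than $n_2$ vertices belongs to the family if and only if*
$$\sum_{j=0}^{\tau}w_jR^j[v,v]\le1\quad\text{for every vertex }v.$$

Thus a single violated relation triggers the detector, at a walk length independent of the size of the graph. We give no practical bound on $\tau$.

## V. Conclusion and Future Work

Checking that finitely many intervals contain no eigenvalue can enforce the relations of any finitely presented group. In particular, no classification of graphs by spectral gaps can be effective enough to decide finiteness in general.

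Two cases remain open here: cubic graphs, which are the setting of [7], and the degree-normalized walk. Our proof uses an isolated eigenvalue above the spectrum of a long path, and neither setting provides one directly.

## VI. Appendix

### Proposition 1 Proof

Take a finite connected two-dimensional simplicial complex $X$ with fundamental group $\Gamma$. Divide every edge into $n$ parts and every triangle into $n^2$ triangles. The resulting 1-skeleton $Z$ has degrees at most some $\Delta$ independent of $n$. Set $g=100\Delta$ and $n=3g+1$.

A step in $Z$ changes each barycentric coordinate of $X$ by at most $1/n$, and every point has a coordinate at least $1/3$. A closed walk with at most $g$ steps therefore stays in an open star of $X$, so it is contractible.

Now make three substitutions.

1. Replace each vertex of degree $d$ by a $d$-cycle, with one old edge at each new vertex. Loops and double edges are allowed at this stage.
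2. Replace each vertex by a triangle in the same way. Call the resulting cubic multigraph $Y'$.
3. Replace each edge $uv$ of $Y'$ by a *gadget*: a copy of $K_{3,3}$ with one edge $pq$ removed, attached by the edges $up$ and $qv$.

The result $Y$ is simple, cubic and triangle-free. The graph $Z$ is obtained from $Y$ by contracting connected sets of at most $33\Delta$ vertices. Hence the kernel of the surjection $\pi_1(Y)\to\pi_1(X)$ is normally generated by the cycles inside these sets, together with one cycle above each small triangle. These cycles have length at most $g$. Conversely, every cycle of length at most $g$ lies in the kernel. This proves 1.

An admissible cover is obtained by inserting gadgets into a cover of $Y'$ in which the triangles from substitution 2 lift to triangles. The adjacency matrix $A'$ of the latter cover is the sum of a triangle factor and a perfect matching. So $A'\succeq-2I$.

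On a gadget, $A+I$ is invertible, and its inverse restricted to $\{p,q\}$ is $\frac13\begin{pmatrix}5&4\\4&5\end{pmatrix}$. Eliminating all gadgets from $A+I$ leaves the Schur complement
$$I-5I-\tfrac43A'=-\tfrac43(A'+3I)\preceq-\tfrac43I.$$
This bounds $\|(A+I)^{-1}\|$ by an absolute constant.

Finally, consider the subgraph formed by the three vertices of such a triangle and all gadgets attached to them. It is connected, has at most $39$ vertices, and contains a $15$-cycle. Its signless Laplacian is therefore bounded below by an absolute positive constant. These subgraphs cover all vertices and use each edge at most twice. Summing their quadratic forms gives $A+3I=Q\succeq cI$. □

### Elimination of Paths

Let $H$ have maximum degree three. Write $\lambda>4$ as $\lambda=2+z+z^{-1}$ with $0<z<1$. The block of $Q$ on the non-junction vertices has norm at most $4$, so it can be eliminated from $\lambda-Q$.

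Give a junction the value $1$. The solution of $Qx=\lambda x$ at distance $j$ along a wire with value $0$ at its other end, along a leg, or along a ray is respectively
$$\frac{z^j-z^{2\ell-j}}{1-z^{2\ell}},\qquad\frac{z^j-z^{2\ell+1-j}}{1-z^{2\ell+1}},\qquad z^j.$$
The Schur complement on the junctions is therefore
$$(z^{-1}-z)\big(u(z)I-M(z)\big),\qquad u(z)=\frac{1-2z}{1-z}, \tag{2}$$
where
$$M(z)=\sum_{\text{wires }vw}\frac{z^\ell(e_ve_w^T+e_we_v^T)-z^{2\ell}(e_ve_v^T+e_we_w^T)}{1-z^{2\ell}}-\sum_{\text{legs at }v}\frac{z^{2\ell+1}}{1-z^{2\ell+1}}e_ve_v^T.$$

### Proposition 2 Proof

A vertex of degree at least four gives $\|Q\|\ge5$. So the degree bound holds for $\delta<1/2$.

Suppose the remaining assertion fails for a sequence with $\delta\to0$ and orders tending to infinity. Root each graph at a junction with a wire or leg shorter than $\ell_0$, and pass to a local limit $H$. This graph is infinite and connected. Finitely supported approximate eigenvectors of $H$ transfer to the sequence, so
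$$\operatorname{Spec}Q(H)\subseteq[0,4]\cup\{9/2\}.$$
If $9/2$ occurs, it is an isolated top eigenvalue, and it is simple by Perron–Frobenius. Thus the form $4-Q$ has negative index at most one. We show that $H$ consists of one junction and three rays, which contradicts the choice of root.

No two junctions are adjacent. Otherwise, put the value $4$ on both and $1$ on their other neighbors. The Rayleigh quotient of $Q$ is then at least $164/36>9/2$.

We have
$$x^T(4-Q)x=\sum_{vw\in E(H)}(x_v-x_w)^2+\sum_v(4-2d_v)x_v^2.$$
Taking the infimum over the non-junction values gives
$$F(x)=-2\sum_{\text{junctions}}x_v^2+\sum_{\text{wires }vw}\frac{(x_v-x_w)^2}{\ell}+\sum_{\text{legs at }v}\frac{2x_v^2}{2\ell+1}.$$
This form also has negative index at most one.

A port contributes $2/3$ to $F(e_v)$ if it is a leg of length one, and at most $1/2$ otherwise. Since $H\ne K_{1,3}$, every junction has $F(e_v)<0$. Any two junctions must therefore be joined by a wire. In particular, there are finitely many junctions, and one of them, $v$, has a ray. Also, $9/2$ is an eigenvalue. By (2), $M(1/2)$ is negative semidefinite and singular.

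Suppose there is another junction $w$. Let $h$ be the sum of $1/\ell$ over the wires from $v$ to $w$. The index bound requires
$$F(e_v)F(e_w)\le h^2. \tag{3}$$

*One wire joins $v$ and $w$.* Then $h\le1/2$ and $-F(e_v)\ge\frac43-h$. Unless $w$ has two legs of length one, $-F(e_w)\ge\frac56-h$. This violates (3), because
$$(\tfrac43-h)(\tfrac56-h)-h^2=\tfrac{10}9-\tfrac{13}6h>0.$$
So $w$ has two such legs and $-F(e_w)=\frac23-h$. Now (3) gives $h\ge4/9$, so the wire has length two. There is no third junction. Singularity of $M(1/2)$ reads
$$\big(\tfrac1{15}+d\big)\big(\tfrac1{15}+\tfrac27\big)=\big(\tfrac4{15}\big)^2,$$
where the third port of $v$ contributes $d=0$ or $d=1/(2^{2\ell+1}-1)$. The equation gives $d=5/37$, which is impossible.

*Two wires join $v$ and $w$.* Then $-F(e_v)=2-h$ and $-F(e_w)\ge\frac43-h$, so (3) gives $h\ge4/5$. The lengths are $(2,2)$ or $(2,3)$. The third port of $w$ is a leg or a ray. Hence
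$$(e_v+e_w)^TM(1/2)(e_v+e_w)\ge\tfrac25+\tfrac29-\tfrac17>0,$$
again a contradiction.

So $v$ is the only junction, and the scalar $M(1/2)$ is zero. A loop would make it positive, and a leg would make it negative. All three ports are rays. □

### Proposition 3 Proof

Write $\mu=2^{-m}$. Absolute row sums give $\|M(z)\|\le3z^m/(1-z^m)$.

If $\lambda>4$ lies in the spectrum, then $u(z)\in\operatorname{Spec}M(z)$ by (2). Therefore
$$|1-2z|\le\frac{3z^m}{1+z+\dots+z^{m-1}}\le\frac3m.$$
This implies $z^m\le e^3\mu$. Substituting back gives $|z-\frac12|=O(\mu)$.

In that range,
$$\|M(z)-M_H\|=O(m\mu^2),\qquad\lambda=\tfrac92+\tfrac34u(z)+O(\mu^2).$$
So $\lambda$ is within $O(m\mu^2)$ of $\frac92+\frac34\operatorname{Spec}M_H$.

Conversely, let $t\in\operatorname{Spec}M_H$, so that $|t|\le3\mu$. Choose $z$ with $u(z)=t$. Some unit vector is mapped by (2) to a vector of norm $O(m\mu^2)$. Its extension $x$ along the wires and legs satisfies $\|x\|\ge1$ and $\|(\lambda-Q)x\|=O(m\mu^2)$. Hence $Q$ has spectrum within that distance of $\lambda$. □

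### Proposition 4 Proof

All asymptotics are as $\varepsilon\to0$. They are uniform over networks, with constants depending only on $(Y,g)$. Steps 1–5 prove assertion 2, and Step 6 proves assertion 1.

Since there are at least three junctions, none has three legs, or both a leg and a loop. Each entry of $M$ is thus a sum of terms of one sign, and its absolute value bounds each weight contributing to it. Also, no wire joins two junctions that both have two legs.

**Step 1: identifying the tags.** We claim that the junctions split into *tags of type $a$*, which have a leg of weight $s_a$, and *hubs*, in such a way that all other weights are $o(1)$.

Proceed by induction on $a$. Let $M'$ be the principal submatrix left after deleting the tags of types smaller than $a$. Their wires have weight $o(1)$, so $\operatorname{Spec}M'$ lies within $o(1)$ of $\{0,-s_1,\dots,-s_N\}$. Assume inductively that
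$$M'\succeq-(s_a+o(1))I,$$
which holds for $a=1$.

The diagonal entries show that every remaining leg has weight at most $s_a$. Declare the junctions with a leg of weight $s_a$ to be tags of type $a$. At such a tag, the positive semidefinite matrix $M'+(s_a+o(1))I$ has diagonal entry $o(1)$. Its entire row is then $o(1)$, and so are the tag's other weights.

Delete these tags and call the remaining matrix $M''$. Its legs have weight at most $s_a/4$. Choose $\theta=o(1)$ with $M''\preceq\theta I$, and write
$$\theta I-M''=B-W,$$
where $B$ is diagonal and $W$ is entrywise nonnegative with zero diagonal. Then $W\preceq B$.

For a vector $x$, split $|x|=y_1+y_2$, where $y_2$ is the part on junctions with two legs. Since $y_2^TWy_2=0$, applying $W\preceq B$ to $y_1+y_2/2$ gives
$$|x|^TW|x|\le2y_1^TBy_1+\tfrac12y_2^TBy_2.$$
The entries of $B$ are at most $s_a/4+\theta$ on the first part and $s_a/2+\theta$ on the second. Consequently,
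$$x^T(B-W)x\le3y_1^TBy_1+\tfrac32y_2^TBy_2\le(\tfrac34s_a+o(1))\|x\|^2.$$
Thus $M''$ has no spectrum near $-s_1,\dots,-s_a$, and the induction continues.

After type $N$, the remaining matrix has norm $o(1)$. Its junctions are the hubs, and the claim follows.

At least one tag exists. Otherwise the spectrum would lie in the positive window of $\mathcal W_2$. Every diagonal entry would be positive, so every junction would have a loop. This is impossible in a connected network with at least three junctions.

**Step 2: reading one window.** Give hubs type $0$ and put $s_0=0$. For a type $a$ that occurs and for $|E+s_a|\le s_N/4$, define
$$Z_a(E)=M_{aa}-EI-M_{a*}(M_{**}-EI)^{-1}M_{*a},$$
where $*$ denotes all other types.

In this range, $E\in\operatorname{Spec}M$ exactly when $Z_a(E)$ is not invertible. The operator $Z_a(E)$ is positive definite at the left endpoint and negative definite at the right endpoint. Its derivative lies between $-2I$ and $-I$.

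It follows that if the spectrum in this range is within $\beta$ of $E$, then $\|Z_a(E)\|\le2\beta$. Conversely, $\|Z_a(E)\|\le\beta$ confines that spectrum to within $\beta$ of $E$. In particular,
$$\|Z_a(E_a)\|\le2\eta\quad(a\ge1),\qquad\|Z_0(0)\|=O(\varepsilon^2). \tag{4}$$

For the network of $Y$, the scalar $Z_a(E_a)$ is zero. This gives
$$E_a=-s_a-2\varepsilon^2/s_a+O(\varepsilon^4). \tag{5}$$

**Step 3: the ports of a tag.** We claim that each of the two remaining ports of a type-$a$ tag is either a wire of weight $\varepsilon$ to a hub, or a leg of weight $\varepsilon^2/s_a$. Moreover, if both are wires, they end at distinct hubs.

Use induction on $a$. A type-$a$ tag $v$ then has no wire to a tag of smaller type. Let $f$ be the total weight of its additional legs, and let $b(w)$ denote the type of $w$. The diagonal entry of (4), together with (5), gives
$$f+\sum_{w:\,b(w)\ne a}\frac{M[v,w]^2}{s_a-s_{b(w)}}=(2+o(1))\frac{\varepsilon^2}{s_a}.$$
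All terms are nonnegative.

Measure them in units of $\varepsilon^2/s_a$, which is a power of $4$.

- A leg contributes a power of $4$.
- A wire to a tag of type $a$ contributes nothing.
- Any other single wire contributes $4^j/(1-d)$. Here $d=0$ for a hub, while $d=s_b/s_a\in(0,4^{-8}]$ for a tag of type $b>a$.
- Two parallel wires of the latter kind contribute $(2^i+2^j)^2/(1-d)$.

No single contribution is close to $2$. In the last case, this is because $2^i+2^j$ never lies strictly between $5/4$ and $3/2$. Two contributions sum to $2+o(1)$ only if both powers of $4$ equal $1$ and every $d$ involved is zero. This proves the claim.

All wires from tags to hubs now have weight $\varepsilon$. By (4), $\|M_{00}\|=O(\varepsilon^2)$. So every leg at a hub and every wire between hubs has weight $O(\varepsilon^2)$.

**Step 4: obtaining a cover.** Two tags of the same type $a$ cannot share a hub. If they did, their entry in $Z_a(E_a)$ would have order $\varepsilon^2$, contradicting (4).

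For a tag $t$, let $y_t$ be the indicator vector of its neighboring hubs. Fix a tag $v$ of type $a$, and set
$$n_v=\|y_v\|^2,\qquad c_b=\sum_{t\text{ of type }b}(y_v^Ty_t)^2\in\{0,1,2,4\}\quad(b\ne0,a).$$
The hub block of $(M_{**}-E_aI)^{-1}$ is the inverse of
$$-E_aI+M_{00}-\varepsilon^2\sum_{t:\,b(t)\ne0,a}\frac{y_ty_t^T}{s_a-s_{b(t)}}+O(\varepsilon^4).$$
Expanding this inverse and using (5), we obtain
$$Z_a(E_a)[v,v]=-s_a-E_a-\frac{2\varepsilon^2}{s_a}+\frac{\varepsilon^4}{s_a^3}\Big(2n_v+\frac{s_a}{\varepsilon^2}y_v^TM_{00}y_v-\sum_b\frac{c_b}{1-s_b/s_a}\Big)+O(\varepsilon^6).$$

For $Y$ itself, the left side is zero, $n_v=2$ and $M_{00}=0$. In that case $c_b=c_b^0$, where $c^0_b$ is $1$ for the four edges adjacent to $a$ and $0$ otherwise. Subtracting the two identities and using (4) yields
$$\sum_b\frac{c_b-c_b^0}{1-s_b/s_a}=2(n_v-2)+\frac{s_a}{\varepsilon^2}y_v^TM_{00}y_v+O(\varepsilon^2). \tag{6}$$

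Apart from the error, the right side is a sum of at most five signed powers of $2$, each bounded in size by Step 3. Such sums form a compact set of dyadic rationals: along a subsequence, each term is constant or tends to zero. The left side takes finitely many values, none depending on $\varepsilon$. For small $\varepsilon$ it must therefore be a dyadic rational.

Suppose some $c_b\ne c_b^0$. The integers $|m_a-m_b|$, for $b\ne a$, are distinct and at least $8$. Among the types with $c_b\ne c_b^0$, choose the one for which $n=|m_a-m_b|$ is largest.

By Zsigmondy's theorem [16], some prime $p$ divides $4^n-1$ but no $4^j-1$ with $1\le j<n$. Then $p>n\ge8$, so $p$ does not divide $c_b-c_b^0$. Exactly one term on the left of (6) has $p$ in its reduced denominator. The sum is not dyadic, a contradiction.

Hence $c_b=c_b^0$ for every $b$. The tag $v$ has two hubs, and their four other ports lead to tags of exactly the four types adjacent to $a$. By connectivity, every hub is attached to three tags.

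The three types at a hub are pairwise adjacent edges of $Y$. Since $Y$ is triangle-free, they meet at one vertex, and we map the hub to that vertex. The two hubs of a tag map to different ends of its edge, because the four neighboring types are distinct. So the network is that of a cover of $Y$.

**Step 5: closing the cycles.** For any cover, the Neumann series gives
$$Z_a(E_a)=(-s_a-E_a)I+\sum_\omega\varepsilon^{|\omega|}\kappa_\omega\Pi_\omega.$$
The sum is over closed walks in the network of $Y$ that start at tag $a$ and do not visit it in between. The permutation matrix $\Pi_\omega$ records the endpoints of the lifts of $\omega$, and
$$\kappa_\omega=\prod_{w\text{ interior to }\omega}(E_a+s_{b(w)})^{-1}.$$
The series converges geometrically for small $\varepsilon$, and all the walks have even length. For $Y$ the expression vanishes. Hence
$$Z_a(E_a)=\sum_\omega\varepsilon^{|\omega|}\kappa_\omega(\Pi_\omega-I). \tag{7}$$

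Call a cycle of $Y$ *bad* if some lift of it is not closed. Suppose the least length $j$ of a bad cycle is at most $g$. Let $a$ be the smallest edge number on any bad cycle of length $j$.

Closed walks of length below $2j$ have $\Pi_\omega=I$. So do closed walks of length $2j$ that are not cycles, since they decompose into shorter closed walks. The nonzero terms of length $2j$ in (7) thus come from bad cycles through $a$.

The interior junctions of these cycles are hubs or tags of types larger than $a$. Each of the $2j-1$ numbers $E_a+s_{b(w)}$ then lies in $[-1,0)$, so $\kappa_\omega\le-1$. All these terms have nonnegative diagonal entries. At a tag moved by one of them, the diagonal entry of (7) is at least
$$\varepsilon^{2j}-O(\varepsilon^{2j+2})>2\eta.$$
This contradicts (4). The cover is admissible, which proves assertion 2.

**Step 6: admissible covers fit.** For an admissible cover, the spectrum is within $3\varepsilon$ of $\{0,-s_1,\dots,-s_N\}$. Equation (7) gives $\|Z_a(E_a)\|=O(\varepsilon^{2g+2})\le\eta/2$. By Step 2, the spectrum near $-s_a$ lies in the required window.

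Near zero,
$$Z_0(E)=-EI+\varepsilon^2\sum_t\frac{y_ty_t^T}{s_{b(t)}+E}.$$
Here $\sum_ty_ty_t^T$ is the matrix $A+3I$ of the cover, which lies between $cI$ and $6I$. The denominators lie in $[3s_N/4,1]$. So $Z_0(E)$ is invertible unless $c\varepsilon^2\le E\le8\varepsilon^2/s_N$. This proves assertion 1.

**Effectivity.** Each round of Step 1 takes one square root of the previous error, so all its errors are $O(\varepsilon^{1/2^N})$. The later errors come from geometric series. All implied constants can be computed from $(Y,g)$. The positive distance from a non-dyadic value of (6) to the compact set in Step 4 can be bounded below by enumerating that set to increasing precision. A suitable $r$ is therefore computable. □

### Lemma 1 Proof

All wires and legs of $H_\Lambda$ have odd length. We eliminate their non-junction vertices from $Q-2I$.

On the interior of a wire, the matrix is the adjacency matrix of a path with an even number of vertices. It is invertible. Its elimination leaves the junction diagonals unchanged and couples the two ends by $\pm1$, with the same sign for all wires.

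On a leg, the homogeneous solution starting from the leaf is $1,1,-1,-1,1,1,\dots$. It never vanishes, so the leg block is invertible. Since the length is odd, its elimination adds $1$ to the diagonal entry of the tag.

The resulting matrix has diagonal $1$ at h ubs and $2$ at tags. Eliminating the tags leaves
$$I-\tfrac12\big(A(Y_\Lambda)+3I\big)=-\tfrac12\big(A(Y_\Lambda)+I\big).$$
This is uniformly invertible by Proposition 1. The eliminated blocks come from an explicit finite list. We thus obtain a computable bound on $\|(Q-2I)^{-1}\|$ that is independent of $\Lambda$. □

### Theorem 1 Proof

Choose $\ell_0$ so that Proposition 3 applies, with error at most $\mu/4$, when $\mu\le2^{-\ell_0}$. Take $\delta$ and $n_1$ from Proposition 2. These are absolute constants, built into the algorithm. Put $\sigma=2^{-2k-1}$, and require $\sigma\le\min(\delta,\gamma,2^{-\ell_0})$.

*Statement 1.* Each edge of $Y_\Lambda$ is replaced by a path of even length with a pendant path, so $H_\Lambda$ is bipartite. The covering map extends along these paths. The leg lengths determine the tag types, and hence the map to $Y$. Graph isomorphism is therefore the same as isomorphism of covers.

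*Statement 2.* The matrix $\sigma^{-1}M_{H_\Lambda}$ is that of the network of $Y_\Lambda$, so its spectrum lies in $\mathcal W_1$. After division by $\sigma$, the error in Proposition 3 is $O(k4^{-k})$. For large $k$, this and Lemma 1 give $\operatorname{Spec}Q(H_\Lambda)\subseteq\Omega$.

Conversely, suppose $\operatorname{Spec}Q(H)\subseteq\Omega$ and $H$ has more than $n_1$ vertices. Proposition 2 bounds the degrees by three and the wire and leg lengths below by $\ell_0$.

A path of $n$ vertices of degree two supports the vector $x_j=\cos(\pi j/2)$, for which $\|(Q-2I)x\|/\|x\|=O(n^{-1/2})$. Such paths therefore have length $O(\rho^{-2})$. So $H$ has no rays. If its order exceeds a computable $n_0$, it has at least three junctions.

As noted before Step 1 above, $\|M_H\|\ge\mu$. Proposition 3 now gives
$$\tfrac34\mu\le\tfrac34\|M_H\|\le\tfrac34\sigma+\tfrac14\mu,$$
so $\mu\le\frac32\sigma$. Applying it again shows that $\operatorname{Spec}(\sigma^{-1}M_H)$ is within $O(k4^{-k})$ of $\mathcal W$. For large $k$, it lies in $\mathcal W_2$.

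By Proposition 4, the network of $H$ is that of some $Y_\Lambda$. Weights determine lengths, so $H\cong H_\Lambda$. Both lower bounds on $k$ are computable.

*Statement 3.* For bipartite graphs, $L$ and $Q$ are conjugate by a diagonal sign matrix.

*Statement 4.* If $B$ is the vertex-edge incidence matrix of $H$, then $Q=BB^T$, and the line graph has adjacency matrix $B^TB-2I$. The operators $BB^T$ and $B^TB$ have the same nonzero spectrum, and $0\in\Omega$. This proves the first assertion.

Now let $G$ be finite and connected with $\operatorname{Spec}A(G)\subseteq\Omega-2$. By [4], a finite connected graph with more than $36$ vertices and least eigenvalue at least $-2$ is a generalized line graph. Such a graph is either a line graph, or contains two nonadjacent vertices with identical neighborhoods. The second possibility gives eigenvalue $0$, which is excluded because $2\notin\Omega$.

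Thus $G$ is the line graph of a connected graph $H$ with $\operatorname{Spec}Q(H)\subseteq\Omega$. After enlarging $n_0$, statement 2 applies to $H$. Uniqueness follows from Whitney's theorem [17]: a finite connected graph with more than four vertices is determined by its line graph. □

### Corollary 1 Proof

Bridson and Wilton [12] proved that no algorithm decides whether a finitely presented group $\Gamma$ has a proper subgroup of finite index. Apply Theorem 1 to $\Gamma*\Gamma$.

If $\Gamma$ has no nontrivial finite quotient, neither does $\Gamma*\Gamma$. Only finitely many finite connected graphs then fit $\Omega-2$.

If $\Gamma$ has a nontrivial finite quotient $F$, then $\Gamma*\Gamma$ maps onto the infinite residually finite group $F*F$. It has subgroups of arbitrarily large finite index, so infinitely many graphs fit. □

### Corollary 2 Proof

For 1, take $\Gamma=\mathrm{SL}_3(\mathbb Z)$. It has subgroups of arbitrarily large finite index, and property (T) makes its finite Schreier graphs a family of expanders [18]. Contracting the lifts of a spanning tree of $H_\Gamma$ turns $H_\Lambda$ into such a Schreier graph. The contracted sets have bounded size and the degrees are bounded. Hence the finite graphs $H_\Lambda$ and their line graphs are expanders. Finitely many connected exceptions do not affect this.

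For 2, take Higman's group [19], which is finitely presented, infinite, and has no proper subgroup of finite index. The line graph associated with its trivial subgroup is the required infinite graph. □

### Corollary 3 Proof

Choose polynomials $q_j$ satisfying
$$j\operatorname{dist}(x,\Omega)\le q_j(x)\le j\operatorname{dist}(x,\Omega)+1\qquad(0\le x\le6).$$
The score $q_j(L)[v,v]$ is a linear combination of return probabilities of $R$. It is at most $1$ at every vertex of every $H_\Lambda$.

Suppose that, for every $j$, some connected bipartite graph outside the family, with degrees at most three and more than $j$ vertices, passes this test. Membership in the family is determined by balls of a fixed radius: one checks path lengths, neighboring types, and the closing of short cycles. Root each graph at a violation and take a local limit.

The limit is infinite, connected and bipartite, and it retains the violation. In the $j$th graph, the spectral measure of $L$ at each vertex gives $\operatorname{dist}(\cdot,\Omega)$ an integral of at most $1/j$. These measures converge under local convergence, since their moments are local. Every vertex of the limit therefore has its spectral measure supported in $\Omega$. The limit has $\operatorname{Spec}L\subseteq\Omega$, contradicting statement 3 of Theorem 1. □
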